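# Learning Time and ε-Optimality of the Linear Reward-Penalty Scheme with Unequal Parameters

Claude

*Autonomous unpublished manuscript*

A variable structure learning automaton chooses among $r$ actions and revises its action probabilities after every response of the environment. The linear reinforcement schemes use a reward parameter $a$ and a penalty parameter $b$, and are usually sorted by how the two compare:

- $b=0$: the reward-inaction scheme $L_{R-I}$, which is ε-optimal [Narendra89];
- $b=a$: the symmetric Bush-Mosteller scheme, which is expedient [Narendra89];
- $0<b\ll a$: the $L_{R-\epsilon P}$ scheme [Lakshmivarahan81, Narendra89];
- arbitrary $a\ne b$: the general scheme $L_{R-P}^{\neq}$.

Ünsal [Ünsal97, Chapter 6] studies the last scheme in an *ideal* environment, where one action is never penalized, and shows convergence to that action when $a>b$. He gives no rate and leaves three questions open. They concern the region $a<b$, the boundary of a region where his simulations do not converge, and environments in which every action can be penalized.

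Convergence for $a<b$ follows from a general theorem of Norman [Norman68a], and we do not count it as new. It does not explain the simulations. Our main result determines how long learning takes for small $a$, for any number of actions and any ideal environment. The answer changes abruptly on the line

$$(r-2)\,b=(r-1)\,a .$$

The expected learning time has order $a^{-1}\log(1/a)$ below this line and order $a^{-3/2}$ on it. Above it, the time is exponential in $1/a$. We identify the leading constant in the first two cases and the exponent in the third.

Section 1 proves these statements. Section 2 treats environments in which the best action is also penalized. There we give a necessary and sufficient condition on $(a,b)$ for the limiting loss to vanish, together with its asymptotic size. A comparison with earlier work closes the paper.

## 1. The Ideal Environment: Learning Time of the Scheme $L_{R-P}^{\neq}$

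Let $r\ge2$, $m=r-1$ and $0<a,b<1$. At step $n$ the automaton draws an action from the probability vector $p(n)$. Action $i$ is penalized with probability $c_i$, where $0\le c_1<c_2\le\dots\le c_r\le1$. Let $e_i$ be the unit vectors and $\bar e_i=\frac1m\sum_{j\ne i}e_j$. If action $i$ is drawn, then

$$p(n+1)=\begin{cases}(1-a)\,p(n)+a\,e_i&\text{after a reward,}\\ (1-b)\,p(n)+b\,\bar e_i&\text{after a penalty.}\end{cases}\tag{1.1}$$

We write

$$q=1-p_1,\qquad M=\sum_i c_ip_i,\qquad \rho=\frac ba,\qquad \kappa=\frac{r-2}{r-1}\,\rho .$$

In this section $c_1=0$. The *learning time* $T$ is the least $n$ such that action 1 is drawn at step $n$ and at every later step.

When $\kappa>1$, put $q^*=(\kappa-1)/(\rho-1)\in(0,1)$. For $0<c\le1$ define

$$\Psi_c(q,\theta)=\frac{(1-q)e^{\theta q}+(1-c)q\,e^{-\theta(1-q)}+cq\,e^{-\theta(\kappa-\rho q)}-1}{q\,\theta}.\tag{1.2}$$

The numerator vanishes when $q=0$ or $\theta=0$, so $\Psi_c$ is an entire function. Section 1.4 shows that it has a unique real zero $\theta=\theta_c(q)$ for each $q\in[0,q^*]$, and that this zero is positive for $q<q^*$. Set $V(c)=\int_0^{q^*}\theta_c(q)\,dq$.

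**Theorem 1.** *Let $c_1=0$, fix $p(0)\ne e_1$, and let $a\to0$.*

*(i) If $\rho$ is fixed and $\kappa<1$, then*

$$E[T]=\frac{\log(1/a)}{\lambda a}+O(1/a),$$

*where $\lambda$ is the unique root in $(0,(1+\rho/m)c_2)$ of $\displaystyle\sum_{j\ge2}\frac{\rho c_j}{(m+\rho)c_j-m\lambda}=1$.*

*(ii) Let $r\ge3$ and $\kappa=1+s\sqrt a$, with $s\in\mathbb R$ fixed. Let $h$ be the harmonic mean of $c_2,\dots,c_r$, and put $\gamma=h/(r-2)$ and $B(y)=2hsy-\gamma y^2$. Then*

$$E[T]=\Gamma(s)\,a^{-3/2}+O\big(a^{-1}\log^2(1/a)\big),\qquad \Gamma(s)=\int_0^\infty\!\!\int_y^\infty\frac2z\,e^{B(z)-B(y)}\,dz\,dy .$$

*In particular, $\Gamma(0)=\frac12\pi^{3/2}\sqrt{(r-2)/h}$.*

*(iii) If $\rho$ is fixed and $\kappa>1$, then $a\log E[T]\to V$, and $a\log T\to V$ in probability. The constant $V$ is given by the control problem (1.15) and satisfies $0<V(c_2)\le V\le V(c_r)$.*

*(iv) If, in addition to the hypotheses of (iii), $c_2=\dots=c_r=c$, then*

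$$E[T]\sim\frac{2A_0}{q^*\,\theta_c(0)}\sqrt{\frac{\pi m}{c\,b}}\;e^{V(c)/a},\qquad A_0=\exp\int_0^{q^*}\theta_c'(q)\,\frac{\partial_\theta^2\Psi_c}{2\,\partial_\theta\Psi_c}\big(q,\theta_c(q)\big)\,dq .$$

Below, $k$ and $K$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they may depend on the quantities held fixed, but not on $a$ or on the current state. Estimates are asserted for sufficiently small $a$.

### 1.1 Proof of Convergence for All Learning Parameters

Write $\Delta$ for a one-step increment and $Lf(p)=E[\Delta f\mid p(n)=p]$. In any environment, Equation 1.1 gives

$$Lp_i=a\Big[(1-\rho)Mp_i-\Big(1+\frac\rho m\Big)c_ip_i+\frac\rho m M\Big].\tag{1.3}$$

We use the following special case of Norman's theorem.

**Theorem A** [Norman68a, Theorem 2.2]. *Let a Markov chain on a compact metric space move by one of finitely many strict contractions, chosen with probabilities that are Lipschitz in the state. Let $\mathcal R_n(x)$ be the set of states reached from $x$ in $n$ steps with positive probability. Suppose that the distance between $\mathcal R_n(x)$ and $\mathcal R_n(x')$ tends to $0$ for all $x,x'$. Then there is a unique stationary law, and expectations of Lipschitz functions converge to their stationary values geometrically, uniformly in the initial state.*

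The hypothesis holds for all $a,b\in(0,1)$, whether or not $c_1=0$. If $p_1=0$, a penalty is possible and makes $p_1$ positive. If $p_1>0$, a run of rewards of action 1 of any length is possible. Thus $\mathcal R_n(p)$ contains a point within $2(1-a)^{n-1}$ of $e_1$.

When $c_1=0$, the state $e_1$ is absorbing. Hence $E[q(n)]\to0$ geometrically, and $\sup_pE_p[T]<\infty$ because $P(T>n)\le\sum_{j\ge n}E[q(j)]$. Define $S[g]=\sum_{n\ge0}E[g(p(n))]$, which is finite whenever $g=O(q)$. For Lipschitz $f$, telescoping gives

$$S[Lf]=f(e_1)-f(p(0)).\tag{1.4}$$

Given $p(n)$, the event $\{T\le n\}$ has probability $G(q(n))$, where $G(q)=\prod_{j\ge0}(1-(1-a)^jq)$. Put

$$\psi=\frac q{q+a},\qquad \chi=\frac{aq}{(q+a)^2}.$$

From $1-e^{-q/a}\le1-G\le\min(1,q/a)$ we get $\psi\le1-G\le\psi+2\chi$. Therefore

$$S[\psi]\le E[T]\le S[\psi]+2S[\chi].\tag{1.5}$$

The scaled increment $\xi=\Delta q/a$ takes the values

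$$-q,\quad 1-q,\quad \kappa-\rho q\qquad\text{with probabilities}\qquad 1-q,\quad q-M,\quad M.\tag{1.6}$$

Here $c_2q\le M\le c_rq$. Let $\mu(q)=\kappa-1-(\rho-1)q$. Conditionally on the state,

$$E\xi=M\mu,\qquad E\xi^2=q(1-q)+M\mu\,(\mu+2-2q),\qquad E|\Delta p|^j\le Ka^jq\quad(j=1,2,3).\tag{1.7}$$

One step changes $q+a$ and $q+\sqrt a$ by at most a bounded factor. We use this without comment when estimating Taylor remainders.

### 1.2 Proof Below the Threshold

Let $\kappa<1$. The affine function $\mu$ has $\mu(0)=\kappa-1$ and $\mu(1)=-\rho/m$, so $\mu\le-k$. The function $g=q+\psi$ is increasing and concave, and $qg'=q+\chi$. Hence $Lg\le aM\mu g'\le-ka(q+\chi)$, and Equation 1.4 gives

$$S[q+\chi]=O(1/a).\tag{1.8}$$

The sum defining $\lambda$ equals $m\rho/(m+\rho)<1$ at $\lambda=0$ and increases to infinity on the stated interval. So the root exists and is unique. Let $w_j>0$ be the terms of the sum at the root, and let $Z=\sum_{j\ge2}w_jp_j$, so that $kq\le Z\le q$. Since $\sum w_j=1$ and $c_j((m+\rho)w_j-\rho)=m\lambda w_j$, Equation 1.3 gives

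$$LZ=-aZ\big(\lambda+(\rho-1)M\big).$$

Take $f=\log(1+Z/a)$. Using $Z/(Z+a)=\psi+O(\chi)$, we obtain

$$Lf=\frac{LZ}{Z+a}+O(a\chi)=-a\lambda\psi+O\big(a(q+\chi)\big).$$

By Equations 1.4 and 1.8, $a\lambda S[\psi]=\log(1/a)+O(1)$. Equation 1.5 now proves part (i). ∎

### 1.3 Proof in the Critical Window

Put $\eta=\sqrt a$ and $\Lambda=\log(1/a)$, and let $\kappa=1+s\eta$. Then $\mu=\mu_0+O(\eta q)$, where $\mu_0(q)=s\eta-q/(r-2)$. Moreover,

$$E\xi\le q(K\eta-kq),\qquad E\xi^2=q\big(1+O(q+\eta)\big),\qquad E\xi^2\ge kq.\tag{1.9}$$

The first two statements come from Equation 1.7. The third follows from the second for small $q$. For other $q$, use $E\xi^2\ge q^2(1-q)+M(\kappa-\rho q)^2$ and $\kappa-\rho=-\rho/m$.

**A preliminary bound.** For $g_1=\log(1+q/a)$, Taylor's formula gives

$$Lg_1\le aq\Big[\frac{K\eta-kq}{q+a}-\frac{ka}{(q+a)^2}\Big].$$

The first fraction is at most a negative constant when $q\ge K_1\eta$, for a large constant $K_1$. For every $q$ it is at most $ka/(2(q+a)^2)+K^2/(2k)$. Thus, with new constants,

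$$Lg_1\le-ka(q+\chi)+Kaq\,\mathbf 1\{q\le K_1\eta\}.$$

For $g_2=1-e^{-Jq/\eta}$ with a large constant $J$, Equation 1.9 gives

$$Lg_2\le aq\,e^{-Jq/\eta}(KJ-kJ^2)\le-aq\,e^{-Jq/\eta}.$$

Applying Equation 1.4 to $g_1$ plus a large constant multiple of $g_2$, we find

$$S[q+\chi]=O(\Lambda/a).\tag{1.10}$$

**The test function.** Let $F(0)=0$ and

$$F'(y)=2\int_y^\infty\frac{e^{B(z)-B(y)}}{z+\eta}\,dz=2\int_0^\infty\frac{e^{B(t)-2\gamma yt}}{y+t+\eta}\,dt .$$

The first form gives $F''+B'F'=-2/(y+\eta)$. Differentiating the second form gives

$$|F^{(j+1)}(y)|\le K\Lambda\,(y+\eta)^{-j}(1+y)^{-2},\qquad j=0,1,2.$$

For $y\le1$ this uses $\int_0^\infty(1+t)^2e^{B(t)}(t+\eta)^{-1}dt=O(\Lambda)$. For $y\ge1$ it uses $\int_0^\infty t^ie^{-2\gamma yt}dt=O(y^{-i-1})$.

Put $f(q)=F(q/\eta)$ and $\omega=\Lambda\eta/(q+\eta)^2$. These facts become

$$ahq\mu_0f'+\tfrac12a^2qf''=-a^{3/2}\psi,\qquad |f^{(j+1)}|\le K\omega\,(q+a)^{-j}.\tag{1.11}$$

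Three kinds of error will occur:

$$\epsilon_1=aq(q+\eta)^2\omega,\qquad \epsilon_2=\frac{a^2q(q+\eta)\,\omega}{q+a},\qquad \epsilon_3=\frac{a^3q\,\omega}{(q+a)^2}.$$

Each is at most $\Lambda a^{3/2}(q+\chi)$. Expand $Lf$ to second order. Replacing $\mu$ by $\mu_0$ costs $O(\epsilon_1)$, replacing $E\xi^2$ by $q$ costs $O(\epsilon_2)$, and the remainder is $O(\epsilon_3)$. By Equation 1.11,

$$Lf=-a^{3/2}\psi+a(M-hq)\mu_0f'+O(\epsilon_1+\epsilon_2+\epsilon_3).\tag{1.12}$$

**Removing the term $M-hq$.** Let $\ell=\sum_{j\ge2}p_j/c_j$. Since $1+\rho/m=\rho-(\kappa-1)$, Equation 1.3 gives

$$L\ell=\frac{a\rho}h(M-hq)+O\big(aq(q+\eta)\big).$$

The function $u=(h/\rho)\mu_0f'$ satisfies $|u^{(j)}|\le K(q+\eta)\,\omega\,(q+a)^{-j}$ for $j=0,1,2$. Consider the identity

$$L(u\ell)=u\,L\ell+\ell\,Lu+E[\Delta u\,\Delta\ell].$$

The first term is $a(M-hq)\mu_0f'+O(\epsilon_1)$. By Equation 1.7 and $\ell=O(q)$, the second is $O(\epsilon_1+\epsilon_2)$ and the third is $O(\epsilon_2)$. Subtracting from Equation 1.12,

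$$L(f-u\ell)=-a^{3/2}\big[\psi+O(\Lambda(q+\chi))\big].\tag{1.13}$$

**The end values.** The function $f-u\ell$ vanishes at $e_1$ and equals $F(\infty)+O(\eta\Lambda)$ at $p(0)$. Splitting the next integral at $y+t=1$ shows that

$$\Gamma(s)-F(\infty)=\int_0^\infty\!\!\int_0^\infty\frac{2\eta\,e^{B(t)-2\gamma yt}}{(y+t)(y+t+\eta)}\,dt\,dy=O(\eta\Lambda).$$

Equations 1.4, 1.5, 1.10 and 1.13 now give $E[T]=\Gamma(s)a^{-3/2}+O(\Lambda^2/a)$. Finally, the substitution $y=vz$ yields

$$\Gamma(0)=2\int_0^1\!\!\int_0^\infty e^{-\gamma z^2(1-v^2)}\,dz\,dv=\frac\pi2\sqrt{\frac\pi\gamma}.$$

This proves part (ii). ∎

### 1.4 Proof Above the Threshold

Let $\kappa>1$. Then $r\ge3$, $\rho>1$ and $\mu=(\rho-1)(q^*-q)$.

**The function $\theta_c$.** If $\xi$ has the law (1.6) with $M=cq$, then

$$E\int_0^\xi t^je^{-\theta t}\,dt=(-1)^{j+1}q\,\partial_\theta^j\Psi_c(q,\theta).\tag{1.14}$$

Hence $\Psi_c(q,0)=-c\mu(q)$, and $\partial_\theta\Psi_c>0$ for $0<q<1$. For such $q$, Equation 1.2 shows that $\Psi_c>0$ when $\theta$ is large. The same properties hold at $q=0$, where

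$$\Psi_c(0,\theta)=1-(1-c)\int_0^1e^{-\theta t}dt-c\int_0^\kappa e^{-\theta t}dt .$$

So $\theta_c$ exists, is unique, is positive on $[0,q^*)$, and vanishes at $q^*$. By the implicit function theorem it is smooth on a neighborhood of $[0,q^*]$, with $\theta_c'(q^*)=-2c(\rho-1)/(1-q^*)$.

**The mean flow.** Let $\mathcal E$ be the set of action-response pairs whose probability is not identically zero. An event $\iota\in\mathcal E$ has probability $\pi_\iota(p)$, equal to $(1-c_i)p_i$ or $c_ip_i$. It moves the state by $av_\iota(p)$, where $v_\iota(p)$ is $e_i-p$ or $\rho(\bar e_i-p)$ respectively.

Along the mean flow $\dot x=\sum\pi_\iota(x)v_\iota(x)$ we have $\dot q=M\mu$, so $q$ moves monotonically toward $q^*$. For $0<\delta<q^*$, the convex set $\{q\ge\delta\}$ is therefore invariant, and $M\ge c_2\delta$ on it. Dividing the field by $M$ only changes the time scale, and gives

$$x_i'=\frac\rho m-(\rho-1)x_i-\Big(1+\frac\rho m\Big)\frac{c_ix_i}{M}.$$

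The Jacobian of this field has nonnegative off-diagonal entries and column sums $-(\rho-1)$. Its flow thus contracts the 1-norm at rate $\rho-1$. Consequently one rest point $p^*$ attracts $\{q\ge\delta\}$ uniformly. It is interior, because $x_i'>0$ when $x_i=0$.

**The constant $V$.** A *control* is a measurable family $\nu(t)$ of probability vectors on $\mathcal E$, defined on a finite time interval. Its path and cost are

$$\dot x=\sum_\iota\nu_\iota v_\iota(x),\qquad \int D\big(\nu(t)\,\|\,\pi(x(t))\big)\,dt,\tag{1.15}$$

where $D$ is relative entropy. Let $V_\delta$ be the infimum of the costs of paths from $p^*$ to $\{q\le\delta\}$. We define $V$ as the increasing limit of $V_\delta$ as $\delta\downarrow0$.

The Gibbs inequality gives

$$D(\nu\|\pi)\ge-\theta\dot q-\log Ee^{-\theta\xi},$$

with equality when $\nu$ is proportional to $\pi e^{-\theta\xi}$. For $\theta\ge0$ and fixed $q\le q^*$, the quantity $Ee^{-\theta\xi}$ is nonincreasing in $M$, because $\kappa-\rho q\ge1-q$.

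Take $\theta=\theta_{c_2}(q)$ for $q\le q^*$ and $\theta=0$ otherwise. Then $Ee^{-\theta\xi}\le1$, so $V_\delta\ge\int_\delta^{q^*}\theta_{c_2}$.

Next take $\theta=\theta_{c_r}(q)+\varepsilon$ with $\varepsilon>0$, and use the feedback control that gives equality. On $\{\delta\le q\le q^*\}$ we have $\log Ee^{-\theta\xi}\ge k$, so $0\le D\le-\theta\dot q-k$. The path therefore reaches $q=\delta$ in finite time, at cost at most $\int_\delta^{q^*}(\theta_{c_r}+\varepsilon)$. Hence $V(c_2)\le V\le V(c_r)$.

**Three estimates.** We need the following facts.

(a) *Suppose the initial states converge to an interior point as $a\to0$. On any bounded time interval, the interpolated path $t\mapsto p(t/a)$ satisfies a large deviation principle in the uniform norm with speed $1/a$. The rate of a path is the least cost of a control producing it.*

Let $\nu^a(t)$ be the point mass at the event of step $\lfloor t/a\rfloor$, and let $U^a(t)=\int_0^t\nu^a$. First suppose the events are independent and uniform on $\mathcal E$. By Mogulskii's theorem [Dembo98, Theorem 5.1.2], $U^a$ satisfies a large deviation principle with rate $\int D(\dot U\,\|\,\text{uniform})$ on the compact set of primitives of controls.

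On this set the controlled path $x$ depends continuously on $U$, by integration by parts and Gronwall's inequality. The automaton's path is its Euler approximation, with uniform error $o(1)$. Since $x_i(t)\ge e^{-\rho t}x_i(0)$, each $\log\pi_\iota(x(t))$ is uniformly bounded and Lipschitz. The true law therefore has density

$$\exp\Big\{\frac1a\Big[\sum_\iota\int\log\big(|\mathcal E|\,\pi_\iota(x)\big)\,dU^a_\iota+o(1)\Big]\Big\},$$

and the sum is a bounded continuous functional of $U^a$. Varadhan's lemma and the contraction principle [Dembo98, Chapter 4] give (a). By a subsequence argument, the bounds drawn from (a) below are uniform over compact interior sets of initial states.

(b) *The cost of reaching $x$ from $p^*$ tends to $0$ as $x\to p^*$.*

The points $\bar e_2,\dots,\bar e_r$ are affinely independent and lie in the hyperplane $p_1=1/m$, which does not contain $e_1$. So the vectors $v_\iota(p^*)$ span the tangent space of the simplex. Their average with the positive weights $\pi_\iota(p^*)$ is zero, so their combinations with coefficients summing to zero already give the whole tangent space. The segment from $p^*$ to $x$ can thus be followed in unit time by a control $\pi(p^*)+O(|x-p^*|)$.

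(c) *For each ball $Q$ around $p^*$ there are $t_1,k>0$ such that, from any state with $q\ge\delta$, the automaton is in $Q$ at step $n_1=\lfloor t_1/a\rfloor$ with probability at least $1-e^{-k/a}$.*

By the Azuma and Gronwall inequalities, a fixed deviation from the mean flow during a bounded time has probability at most $e^{-k/a}$. Uniform attraction to $p^*$ gives (c).

**The upper bound.** Fix $\varepsilon>0$ and $0<\delta<\min(q^*,q(0),\frac12)$. Let $\tau$ be the first step with $q\le\delta$. Choose a control leading from $p^*$ into $\{q<\delta\}$ at cost below $V+\varepsilon$. Then choose a closed interior ball $Q\subset\{q>\delta\}$ around $p^*$, so small that

- the same control has these properties from every point of $Q$;
- every point of $Q$ can be reached from $p^*$ at cost at most $\varepsilon$.

By (a) and (c), $P(\tau\le K/a)\ge e^{-(V+2\varepsilon)/a}$ from every state. Repeated trials give $\sup_pE_p[\tau]\le e^{(V+3\varepsilon)/a}$.

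From step $\tau$ on, only action 1 is drawn with probability at least $G(\delta)\ge e^{-2\delta/a}$. The first other action occurs at step $\tau+j$ with probability at most $(1-a)^j$. Thus the finite number $\bar T=\sup_pE_p[T]$ satisfies

$$\bar T\le e^{(V+3\varepsilon)/a}+a^{-2}+(1-e^{-2\delta/a})\,\bar T .$$

It follows that $\limsup a\log E[T]\le V+3\varepsilon+2\delta$.

**The lower bound.** Let $\tau_Q$ be the first step $n\ge1$ with $p(n)\in Q$. By (c), $P(\min(\tau,\tau_Q)>jn_1)\le e^{-jk/a}$. Fix $j$ with $jk>V$. Every path from $Q$ to $\{q\le\delta\}$ costs at least $V_\delta-\varepsilon$. Applying (a) on $[0,jt_1]$, we get

$$\sup_{x\in Q}P_x(\tau<\tau_Q)\le e^{-(V_\delta-2\varepsilon)/a}.$$

From $p(0)$ we have $P(\tau_Q<\tau)\to1$, since the mean flow keeps $q\ge\min(q(0),q^*)$. Summing over the last visit to $Q$ before $\tau$ gives

$$P(\tau\le n)\le o(1)+n\,e^{-(V_\delta-2\varepsilon)/a}.\tag{1.16}$$

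For $n=\lfloor e^{(V_\delta-3\varepsilon)/a}\rfloor$ we conclude that $P(T\le n)\le P(\tau\le n)+G(\delta)\to0$. Let $\varepsilon,\delta\to0$. The two bounds, together with Markov's inequality, prove part (iii). ∎

### 1.5 Proof of the Prefactor for Equal Penalty Probabilities

Now $M=cq$. We drop the subscript $c$ and write $\sigma^2=q^*(1-q^*)$, the value of $E\xi^2$ at $q^*$.

**Concentration near $q^*$.** Let $g=(q^*+Ja)\log(q+Ja)-q$ with $1\le J\le1/a$. Then $g'=(q^*-q)/(q+Ja)$, and Equation 1.7 gives

$$Lg\ge\frac{aq}{q+Ja}\Big[k(q-q^*)^2-\frac{Ka}{q+Ja}\Big],$$

with $k,K$ independent of $J$. Fix $J$ so large that the second term in the bracket is at most half the first when $q\le q^*/2$. With new constants, $Lg\ge a\psi\,[k(q-q^*)^2-Ka]$ everywhere.

For small $a$ we have $S[Lg]=g(0)-g(q(0))<0$, so $S[\psi(q-q^*)^2]\le KaS[\psi]$. We now use the Cauchy-Schwarz inequality, the bound $\chi\le K\psi\,((q-q^*)^2+a)$, and Equation 1.5 to obtain

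$$S\big[\psi\,|q-q^*|\big]=O(\sqrt a)\,S[\psi],\qquad E[T]\sim S[\psi].\tag{1.17}$$

**The test function.** Choose $q_1$ slightly above $q^*$. Extend $\theta$ from $[0,q_1]$ to a smooth function on $[0,1]$ that is negative on $(q^*,1]$, and put $\Phi(q)=\int_0^q\theta$. Let $A$ be smooth and positive on $[0,1]$, with $A(q^*)=1$ and

$$\frac{A'}A=-\frac{\theta'\,\partial^2_\theta\Psi}{2\,\partial_\theta\Psi}\quad\text{on }[0,q_1].$$

Here $\Psi$ and its derivatives are evaluated at $(q,\theta(q))$, so $A(0)=A_0$. For a fixed real $\varepsilon\ne0$ define

$$A_\varepsilon=A\,e^{\varepsilon(q-q^*)},\qquad N(q)=\int_q^1e^{\Phi/a},\qquad f(q)=\int_0^qA_\varepsilon\,N\,e^{-\Phi/a}.$$

Writing $N(q+at)=N(q)-a\int_0^te^{\Phi(q+at')/a}dt'$, we have $Lf=I_1-I_2$, where

$$I_1=aN(q)e^{-\Phi(q)/a}\,E\int_0^\xi A_\varepsilon(q+at)\,e^{[\Phi(q)-\Phi(q+at)]/a}\,dt,$$

$$I_2=a^2\,E\int_0^\xi\!\!\int_0^tA_\varepsilon(q+at)\,e^{[\Phi(q+at')-\Phi(q+at)]/a}\,dt'\,dt .$$

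The integrand in $I_1$ is $e^{-\theta t}[A_\varepsilon+a(A_\varepsilon't-\frac12A_\varepsilon\theta't^2)+O(a^2)]$. By Equation 1.14 and $E|\xi|\le Kq$, the expectation in $I_1$ equals

$$qA_\varepsilon\Big[-\Psi+a\Big(\frac{A'}A+\varepsilon\Big)\partial_\theta\Psi+\frac a2\,\theta'\,\partial_\theta^2\Psi+O(a^2)\Big].$$

On $[0,q_1]$ the bracket is $a\varepsilon\,\partial_\theta\Psi+O(a^2)$, so $\varepsilon I_1\ge0$ there. On $[q_1,1]$ we have $Ne^{-\Phi/a}=O(a)$, so $I_1=O(a^2)$.

Similarly $I_2=a^2(H(q)+O(aq))$, where $H=A_\varepsilon E\int_0^\xi\int_0^te^{-\theta(t-t')}dt'dt$. This function is smooth, with $H(0)=0$ and $H(q^*)=\sigma^2/2$. Treating $q\le q^*/2$ and $q\ge q^*/2$ separately gives $H=\psi\,[\sigma^2/2+O(|q-q^*|+a)]$. Altogether,

$$\varepsilon\big(Lf+\tfrac12a^2\sigma^2\psi\big)\ge-Ka^2\psi\,\big(|q-q^*|+a\big).$$

By Equations 1.4 and 1.17, the quantity $\frac12a^2\sigma^2E[T]$ is at least $(1-o(1))f(q(0))$ when $\varepsilon>0$. It is at most $(1+o(1))f(q(0))$ when $\varepsilon<0$.

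**Evaluation.** Let $q_2=\min(q(0),q^*/2)$. By Laplace's method, $N(q)\sim\sqrt{2\pi a/|\theta'(q^*)|}\,e^{V(c)/a}$ uniformly on $[0,q_2]$. On $[q_2,1]$ we have $Ne^{-\Phi/a}\le e^{(V(c)-\Phi(q_2))/a}$, which is negligible. Hence

$$f(q(0))\sim\frac{aA_0e^{-\varepsilon q^*}}{\theta(0)}\sqrt{\frac{2\pi a}{|\theta'(q^*)|}}\;e^{V(c)/a}.$$

Let $\varepsilon\to0$ from both sides. Substituting $\sigma^2$, $\theta'(q^*)$ and $(\rho-1)(1-q^*)=\rho/m$ proves part (iv). ∎

### 1.6 Notes on the "Non-Convergence Region"

The simulations in [Ünsal97] stop at the first step $\tau$ with $q\le\delta=0.005$. If $\kappa\le1$ or $q^*<\delta$, then $Lq\le-ka$ on $\{q\ge\delta\}$, so $E[\tau]=O(1/a)$. If $\kappa>1$ and $\delta<\min(q^*,q(0))$, Equation 1.16 shows that $\tau$ is exponentially large with probability tending to 1.

For three actions and small $a$, the boundary under this stopping rule is therefore $b/a=199/99$. It tends to $b/a=2$ as $\delta\to0$. The non-converging runs in Table 6.1 of that work have $b/a=5$ and $b/a=6$, well inside the exponential region. As $r$ grows, the critical ratio $(r-1)/(r-2)$ decreases to 1.

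Part (i) also accounts for the reported benefit of lowering $b$. For $r\ge3$, each weight $w_j=[1+m(1-\lambda/c_j)/\rho]^{-1}$ is below 1, so it increases with both $\rho$ and $\lambda$. Since the weights sum to 1, the rate $\lambda$ strictly decreases with $b/a$. For equal penalty probabilities, $\lambda=c(1-\kappa)$.

## 2. The Non-Ideal Environment: Limiting Loss of the Scheme $L_{R-P}^{\neq}$

Assume now that $0<c_1<c_2<1$. Theorem A gives a unique stationary law, whose expectation and probability we denote by $E_\infty$ and $P_\infty$. The limiting loss is

$$R_\infty=\lim_{n\to\infty}E[M(p(n))]-c_1=E_\infty[M]-c_1 .$$

Put $d_i=1-c_i$ and, for $0\le z\le1$,

$$\Xi(z,\theta)=\int_0^1\big(d_1e^{-\theta(1-z)t}-d_2e^{\theta zt}\big)\,dt .$$

This function is positive at $\theta=0$, has $\partial_\theta\Xi<0$, and is negative for large $\theta$. Its zero $\vartheta(z)$ is therefore smooth and positive on $[0,1]$. Let $W=\int_0^1\vartheta(z)\,dz$.

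**Theorem 2.** *Let $r\ge2$ and $0<c_1<c_2<1$.*

*(i) The scheme is expedient for all $a,b\in(0,1)$, that is, $E_\infty[M]<\bar c=\frac1r\sum_ic_i$.*

*(ii) Along a sequence of parameters, $R_\infty\to0$ if and only if $a\to0$ and $b/a\to0$.*

*(iii) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, whenever $a<\varepsilon'$ and $b/a<\varepsilon'$,*

$$(1-\varepsilon)\,c_1\frac ba+e^{-(W+\varepsilon)/a}\;\le\;R_\infty\;\le\;(1+\varepsilon)\,c_1\frac ba+e^{-(W-\varepsilon)/a}.$$

Part (iii) assumes no relation between $a$ and $b/a$. In this section the constants depend on neither.

### 2.1 Exponential Test Functions and the Conditions for ε-Optimality

**Expediency.** Multiplying Equation 1.3 by $c_i$ and summing gives

$$\frac{LM}a=-\Big(1+\frac\rho m\Big)\sum_ip_i(c_i-M)^2+\frac{\rho r}m\,M(\bar c-M).$$

The sum is positive when $0<p_1<1$. This event has positive stationary probability, since it holds after any penalty. As $E_\infty[LM]=0$, we get $\bar c\,E_\infty[M]>E_\infty[M^2]\ge E_\infty[M]^2$. This proves (i).

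**A stationary inequality.** Fix $0<\delta<1/4$. With $\Phi(z)=\int_0^z\varphi$, consider three increasing test functions:

- (A) $z=p_1$, $\varphi(z)=(1-\delta)\vartheta(z)$ and $f=-e^{-\Phi(z)/a}$;
- (B) $z=p_2$, $\varphi(z)=(1+\delta)\vartheta(1-z)$ and $f=e^{\Phi(z)/a}$;
- (C) $z=p_2$, $\varphi$ a constant larger than $\max\vartheta$, and $f=e^{\Phi(z)/a}$.

In each case $f'=\varphi|f|/a$. In case (A), a reward raises $z$ by $a(1-z)$ with probability $d_1z$, and lowers it by $az$ with probability at most $d_2(1-z)$. Rewards therefore contribute to $Lf$ at least

$$z(1-z)\,\varphi\,|f|\,\big[\Xi(z,\varphi)+O(a)\big].$$

In cases (B) and (C), the two probabilities are $d_2z$ and at most $d_1(1-z)$, and the bracket becomes $-\Xi(1-z,\varphi)+O(a)$. In case (C) the error term is absent, because $\Phi$ is linear. So rewards contribute at least $kz(1-z)|f|$. This holds for small $a$ in (A) and (B), and for every $a\in(0,1)$ in (C).

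A penalty moves $z=p_i$ by at most $b$, and $|f''|\le K|f|/a^2$. Since $M-c_iz\ge c_1(1-z)$, for small $\rho$ the penalties contribute

$$|f|\Big[\rho\varphi\Big(\frac{M-c_iz}m-Mz\Big)+O(\rho^2)\Big]\ge\rho|f|\,(k-Kz).$$

When $\rho$ is small and $z\le1-\delta$, half of the reward contribution absorbs the term $K\rho z|f|$. From $E_\infty[Lf]=0$ we conclude that

$$E_\infty\big[(z(1-z)+\rho)\,|f|\big]\le K\rho\,E_\infty\big[|f|;\ z>1-\delta\big].\tag{2.1}$$

In case (A), $|f|$ is decreasing, so the right side is at most $K\rho|f(1-\delta)|$. Restricting the left side to two ranges of $z$ gives

$$P_\infty(p_1\le\delta)\le Ke^{-(W-K_0\delta)/a},\qquad P_\infty(\delta<p_1<1-2\delta)\le K\rho\,e^{-k/a},\tag{2.2}$$

where $K_0=3\max\vartheta$ does not depend on $\delta$. In cases (B) and (C) we have $1\le f\le e^{\Phi(1)/a}$, so

$$P_\infty(p_2>1-\delta)\ge k\,e^{-\Phi(1)/a}.\tag{2.3}$$

In case (B), $\Phi(1)=(1+\delta)W$.

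**The loss.** Let $R=M-c_1$, so that $(c_2-c_1)q\le R\le q$. The identity $E_\infty[Lp_1]=0$ gives, for all $a$ and $b$,

$$E_\infty[p_1R]=\rho\,E_\infty\Big[Mp_1-\frac{M-c_1p_1}m\Big]=\rho\big(c_1+O(E_\infty[q])\big).\tag{2.4}$$

Suppose $a,\rho\to0$. Since $\delta$ is arbitrary, Equation 2.2 shows that $E_\infty[q]\to0$. Thus

$$R_\infty=(1+o(1))\,c_1\rho+E_\infty[qR].$$

Equations 2.2 and 2.3 bound the last term:

$$k\,e^{-(1+\delta)W/a}\le E_\infty[qR]\le2\delta R_\infty+o(\rho)+Ke^{-(W-K_0\delta)/a}.$$

Taking $\delta$ small in terms of $\varepsilon$ proves (iii), and with it the sufficiency in (ii).

Conversely, suppose $R_\infty\to0$. Then $E_\infty[q]\to0$, and Equation 2.4 forces $\rho\to0$. Equation 2.3 in case (C) then gives $R_\infty\ge ke^{-K/a}$, which forces $a\to0$. ∎

### 2.2 Comparison with Earlier Results

In the ideal environment, [Ünsal97] gives convergence for $a>b$. Theorem A gives geometric convergence for all parameters, but with constants that are not quantified in $a$ and $b$. To our knowledge, the threshold and the learning times in Theorem 1 are new. Above the threshold with unequal penalty probabilities, we obtain the exponent as a variational quantity with explicit bounds, and we do not obtain a prefactor.

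The pattern of three regimes, with a critical window of square-root width, is known for the extinction time of the one-dimensional logistic birth and death process [Dolgoarshinnykh06, Foxall21]. Pemantle and Skyrms [Pemantle04] proved exponentially long absorption times for other discounted reinforcement processes, with the exact exponent in a one-dimensional model. These results do not cover Equation 1.1, where $q$ is in general not a Markov chain.

Several of our methods are classical. The correction in Section 1.3 is a perturbed test function in the sense of [Kushner84]. Section 1.4 follows the exit-time argument of [Freidlin98]. Section 1.5 turns the WKB ansatz (see, for example, [Assaf10]) into upper and lower solutions. Exponential test functions for linear learning models go back to [Norman68b].

In non-ideal environments, the small-step analyses of [Lakshmivarahan81, Narendra89] hold $b/a$ fixed while $a\to0$. For related penalized schemes with decreasing steps, [Lamberton08, Gadat18] prove convergence and find the analogue of the term $c_1b/a$. Theorem 2 allows every joint limit of the two constant parameters, for any number of actions, and identifies the second term $e^{-W/a}$. This term shows that lowering $b/a$ below $e^{-W/a}$ gains nothing on the exponential scale.

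## References

[Assaf10] M. Assaf and B. Meerson, "Extinction of metastable stochastic populations," *Physical Review E* 81, 021116, 2010.

[Dembo98] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[Dolgoarshinnykh06] R. G. Dolgoarshinnykh and S. P. Lalley, "Critical scaling for the SIS stochastic epidemic," *Journal of Applied Probability* 43, 2006.

[Foxall21] E. Foxall, "Extinction time of the logistic process," *Journal of Applied Probability* 58, 2021; arXiv:1805.08339.

[Freidlin98] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed., Springer, 1998.

[Gadat18] S. Gadat, F. Panloup and S. Saadane, "Regret bounds for Narendra-Shapiro bandit algorithms," *Stochastics* 90, 2018; arXiv:1502.04874.

[Kushner84] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

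[Lakshmivarahan81] S. Lakshmivarahan, *Learning Algorithms: Theory and Applications*, Springer, 1981.

[Lamberton08] D. Lamberton and G. Pagès, "A penalized bandit algorithm," *Electronic Journal of Probability* 13, 341–373, 2008.

[Narendra89] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*, Prentice Hall, 1989.

[Norman68a] M. F. Norman, "Some convergence theorems for stochastic learning models with distance diminishing operators," *Journal of Mathematical Psychology* 5, 61–101, 1968.

[Norman68b] M. F. Norman, "On the linear model with two absorbing barriers," *Journal of Mathematical Psychology* 5, 225–241, 1968.

[Pemantle04] R. Pemantle and B. Skyrms, "Time to absorption in discounted reinforcement models," *Stochastic Processes and their Applications* 109, 2004; arXiv:math/0404107.

[Ünsal97] C. Ünsal, *Intelligent Navigation of Autonomous Vehicles in an Automated Highway System: Learning Methods and Interacting Vehicles Approach*, Ph.D. dissertation, Virginia Tech, 1997.
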